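# THE NORM PROBLEM FOR MINTY TYPE VECTOR VARIATIONAL INEQUALITIES IS UNDECIDABLE FOR FOUR CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarization by the oriented distance attaches a Minty variational inequality to each weakly efficient point of a vector optimization problem. Whether the point solves this inequality depends on the norm in the image space, and Crespi, Ginchev and Rocca asked when a suitable norm exists. We study this question in $\mathbb R^m$, ordered by a pointed closed convex cone with nonempty interior. For radially Lipschitz functions we give a necessary and sufficient condition, made of infinitely many multi-point Minty inequalities. For two criteria, the Pareto cone and monotone norms, the two-point inequality suffices. For $m\ge3$ no semialgebraic condition is necessary and sufficient. The main result is that for $m\ge4$ the question is undecidable, already within a one-parameter family of polynomial problems on a simplex. It remains undecidable when all strictly monotone scalarizations are allowed.

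**Keywords.** Minty vector variational inequality, increasing-along-rays property, oriented distance, scalarization, undecidability.

**Mathematics Subject Classification.** 47J20, 49J52, 90C29, 03D35.

## Introduction

A Minty variational inequality (VI) of differential type carries global information about its primitive function. Let $\phi$ be a radially lower semicontinuous real function on a set $K$ which is star-shaped at $x^*$. Crespi, Ginchev and Rocca [4] proved that $x^*$ solves

$$\phi'_-(x,x^*-x)\le0,\qquad x\in K, \tag{1}$$

where $\phi'_-$ is the lower Dini derivative, if and only if $\phi$ increases along the rays starting at $x^*$ (the IAR property).

The vector case is harder. Solutions of Giannessi's Minty vector VI are weakly efficient under convexity or pseudoconvexity assumptions, but not in general [7, 9, 17]. The vector VI of [5] needs no convexity, but it describes ideal minimizers, which seldom exist. To reach the weakly efficient points of a vector function $f$, the authors of [5, 6] apply (1) to

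$$\phi(x)=\xi_0\big(f(x)-f(x^*)\big), \tag{2}$$

where $\xi_0$ is the oriented distance [10] to the negative of the ordering cone. See [8] for further work on vector IAR properties.

Weak efficiency does not involve the norm of the image space, whereas (2) does. Section 7 of [5] therefore asks under which conditions there is a norm for which a given weakly efficient point $x^*$ has the IAR property, and so solves (1). We call this the *norm problem*. For $m$ criteria and a pointed closed convex cone with nonempty interior we prove the following.

1. For radially Lipschitz $f$, a norm exists if and only if a sequence of $k$-point Minty inequalities holds with a constant independent of $k$ (Theorem 1).
2. For $m=2$, the Pareto cone and monotone norms, $k=2$ suffices. This case is decidable for polynomial problems with rational data (Theorem 2 and Corollary 1).
3. For $m\ge3$ no fixed $k$ suffices, and no semialgebraic condition answers the question (Theorem 3).
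4. For $m\ge4$ no algorithm separates the polynomial problems for which a smooth norm works from those for which no strictly monotone scalarization works (Theorem 4).

The last statement is the main one. It applies to every such cone, and it concerns the general scheme of [5, Section 7], in which $\xi_0$ may be replaced by other scalarizing functions.

Theorems 1 and 2 adapt ideas from revealed preference theory, namely the inequalities of Afriat and Varian [1, 16] and the two-commodity theorem of Rose [13]. The closest predecessor of Theorem 4 known to us is due to Blondel and Tsitsiklis [2]. They show that boundedness of all products of two matrices is undecidable, and this property amounts to the existence of a norm which neither matrix increases. Undecidability of stability for polynomial vector fields was proved recently in [11, 14]. Our proof rests on Conway's fraction games [3]. Computation by motion in three dimensions goes back to Moore [12], and a projective lift of an accumulated output, related to the lift in Section 4, appears in [11]. The particular difficulty here is that every nonterminating computation has to yield a *convex* scalarizing function.

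## 1. Preliminaries

Throughout, $K$ is a subset of a real linear space and $x^*\in\ker K$. This means that $x(t)=(1-t)x^*+tx$ belongs to $K$ for all $x\in K$ and $t\in[0,1]$. The image space is $Y=\mathbb R^m$, with Euclidean norm $|\cdot|$. The cone $C\subset Y$ is closed, convex and pointed, and has nonempty interior. Its positive polar cone is $C'$.

Let $f:K\to Y$. The point $x^*$ is a *$w$-minimizer* if $f(x)-f(x^*)\notin-\operatorname{int}C$ for all $x\in K$. It is an *$a$-minimizer* if $f(x)-f(x^*)\in C$ for all $x\in K$. The Dini derivative $f'(x,h)$ is the set of cluster points of $(f(x+th)-f(x))/t$ as $t\to0^+$. We call $f$ *radially Lipschitz* if each function $t\mapsto f(x(t))$ is Lipschitz on $[0,1]$.

"Increasing" always means nondecreasing. For a real function $\phi$ we write $\phi\in IAR(K,x^*)$ if each function $t\mapsto\phi(x(t))$ is increasing. As in [5], $f\in IAR^-(K,x^*)$ means that $f(x(t_2))\notin f(x(t_1))-\operatorname{int}C$ whenever $x\in K$ and $0\le t_1<t_2\le1$.

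A norm $\|\cdot\|$ on $Y$, with dual norm $\|\cdot\|_*$, defines the oriented distance

$$\xi_0(y)=\max\{\langle\xi,y\rangle\mid \xi\in C',\ \|\xi\|_*=1\}.$$

For $y\notin-\operatorname{int}C$ this is the ordinary distance from $y$ to $-C$:

$$\xi_0(y)=\min\{\|z\|\mid z\in y+C\}=\max\{\langle\xi,y\rangle\mid\xi\in C',\ \|\xi\|_*\le1\}. \tag{3}$$

By a *scalarization* we mean any function $\psi:Y\to\mathbb R$ such that $y'-y\in\operatorname{int}C$ implies $\psi(y')>\psi(y)$. No continuity, convexity or homogeneity is required. Every oriented distance is a scalarization.

A scalarization $\psi$ is *admissible* for $f$ at $x^*$ if $\psi(f-f(x^*))\in IAR(K,x^*)$. A norm is *admissible* if its oriented distance is. For radially continuous $f$, the result of [4] says that a norm is admissible exactly when $x^*$ solves the VI (1), (2).

A norm is *monotone* if it is an increasing function of the absolute values of the coordinates. Equivalently, it is invariant under changes of their signs. For such a norm and $C=\mathbb R^m_+$, the minimum in (3) is attained at the positive part $z=y^+$.

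## 2. Multi-point Minty inequalities

In this section and the next, $f$ is radially Lipschitz and $x^*$ is a $w$-minimizer. Put

$$\mathcal D=\{(y,u)\mid y=f(x)-f(x^*)\notin-C,\ \ u\in f'(x,x^*-x)\ \text{ for some }x\in K\}.$$

Given $L\ge1$ and a family of pairs $(y_i,u_i)\in\mathcal D$, consider the system

$$\langle\xi_i,y_i\rangle\ge|z_i|,\qquad \langle\xi_i,u_i\rangle\le0,\qquad \langle\xi_i,y_i\rangle\ge|\langle\xi_j,z_i\rangle|\quad\text{for all }i,j. \tag{4}$$

Its unknowns are $z_i\in y_i+C$ and $\xi_i\in C'$ with $|\xi_i|\le L$.

**Lemma 1.** *An admissible norm exists if and only if, for some $L$, system (4) for the whole of $\mathcal D$ is solvable. When $C=\mathbb R^m_+$, a monotone admissible norm exists if and only if this holds with $z_i=y_i^+$.*

*Proof.* Scale an admissible norm so that $|y|\le\|y\|\le L|y|$. Let $z_i$ and $\xi_i$ attain the minimum and the maximum in (3) for $y=y_i$. In the monotone case take $z_i=y_i^+$. Then $|\xi_i|\le L$ and $\langle\xi_i,y_i\rangle=\|z_i\|$, which gives the first and third inequalities in (4). If $(y_i,u_i)$ comes from the point $x$, then

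$$\langle\xi_i,f(x+t(x^*-x))-f(x)\rangle\le\phi(x+t(x^*-x))-\phi(x)\le0.$$

This gives the second inequality.

Conversely, given a solution of (4), define

$$\|y\|=\max\Big\{|y|,\ \sup_j|\langle\xi_j,y\rangle|\Big\}.$$

In the monotone case apply this formula to the vector of absolute values of the coordinates of $y$. In both cases $\|\xi_i\|_*\le1$ and $\|z_i\|\le\langle\xi_i,y_i\rangle$. Hence (3) yields $\xi_0(y_i)=\langle\xi_i,y_i\rangle$.

Fix $x\in K$ and put $g(t)=f(x(t))-f(x^*)$ and $h(t)=\xi_0(g(t))\ge0$. Both functions are Lipschitz. Let $t\in(0,1)$ be a point where both are differentiable. If $g(t)\in-C$, then $h(t)=0$ and so $h'(t)=0$. Otherwise $(g(t),-tg'(t))$ is one of the pairs $(y_i,u_i)$. The nonnegative function $h-\langle\xi_i,g\rangle$ vanishes at $t$, so $h'(t)=\langle\xi_i,g'(t)\rangle\ge0$. Thus $h'\ge0$ almost everywhere, and $h$ is increasing. ∎

Let $d_C(y)$ be the Euclidean distance from $y$ to $-C$. We say that *condition $M_k(L)$* holds if for any $k$ pairs $(y_i,u_i)\in\mathcal D$, repetitions allowed, there are $z_i\in y_i+C$ such that

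$$\sum_{i=1}^k\alpha_i|z_i|\ \le\ L\sum_{i=1}^k d_C\Big(\alpha_iy_i-\beta_iu_i+\sum_{j=1}^k\big(|\pi_{ij}|\,y_i-\pi_{ji}z_j\big)\Big) \tag{5}$$

for all $\alpha_i,\beta_i\ge0$ and all $\pi_{ij}\in\mathbb R$. When $C=\mathbb R^m_+$, *condition $M_k^+(L)$* requires (5) with $z_i=y_i^+$.

For $k=1$, inequality (5) gives $0<|z|\le L\,d_C(y-\beta u)$ for all $\beta\ge0$. Hence $u\notin\operatorname{int}C$, which is the weak Minty inequality of Giannessi [9].

**Theorem 1.** *Let $f$ be radially Lipschitz and let $x^*\in\ker K$ be a $w$-minimizer. An admissible norm exists if and only if there is $L$ such that $M_k(L)$ holds for all $k$. When $C=\mathbb R^m_+$, a monotone admissible norm exists if and only if there is $L$ such that $M_k^+(L)$ holds for all $k$.*

*Proof.* Fix $k$ pairs and the points $z_i$. Splitting the last inequality of (4) according to the sign, we obtain finitely many affine inequalities on the compact convex set $\{\xi\in C'\mid|\xi|\le L\}^k$. Write each of them in the form "$\ge0$". By separation, they have a common solution if and only if each nonnegative combination of them has a nonnegative maximum on this set.

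It is enough to consider combinations which use only one sign for each $(i,j)$. Indeed, equal weights on the two signs contribute a multiple of $\langle\xi_i,y_i\rangle$, and this is at least the same multiple of $\langle\xi_i,y_i\rangle-|z_i|$. The remaining combinations are

$$\sum_i\alpha_i\big(\langle\xi_i,y_i\rangle-|z_i|\big)-\sum_i\beta_i\langle\xi_i,u_i\rangle+\sum_{i,j}\big(|\pi_{ij}|\langle\xi_i,y_i\rangle-\pi_{ij}\langle\xi_j,z_i\rangle\big).$$

The support function of $\{\xi\in C'\mid|\xi|\le L\}$ is $Ld_C$. So the maximum of this expression is the right side of (5) minus its left side. Therefore (5) is equivalent to the solvability of the finite system (4) with the given $z_i$.

In any solution $|z_i|\le L|y_i|$. Thus each unknown ranges over a compact set, and all constraints are closed. By Tychonoff's theorem the whole system is solvable when its finite subsystems are. Lemma 1 completes the proof. ∎

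The following example shows that the one-point condition is not sufficient.

**Example 1.** Let $K=[-1,1]$, $x^*=0$ and $C=\mathbb R^2_+$. Let $f$ interpolate affinely the values

$$f(-1)=(2,2),\quad f(-\tfrac12)=(1,4),\quad f(0)=(0,0),\quad f(\tfrac12)=(4,1),\quad f(1)=(2,2).$$

The norm $|y_1|+2|y_2|$ is admissible on $[0,1]$, and $2|y_1|+|y_2|$ is admissible on $[-1,0]$. Hence $M_1^+(L)$ holds for some $L$. A norm admissible on $K$ would give $\xi_0(5/2,5/2)\le\xi_0(2,2)$ by convexity, which is impossible.

## 3. The case of two criteria

**Theorem 2.** *Let $C=\mathbb R^2_+$, let $f$ be radially Lipschitz and let $x^*\in\ker K$ be a $w$-minimizer. A monotone admissible norm exists if and only if $M_2^+(L)$ holds for some $L$.*

*Proof.* Necessity is contained in Theorem 1. Assume $M_2^+(L)$. By the preceding proof, system (4) with $z_i=y_i^+$ is solvable for any two pairs. Write $z_i=c_i(1-s_i,s_i)$ with $c_i>0$ and $s_i\in[0,1]$. Put

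$$\ell(s,\lambda)=(1-s)(1-\lambda)+s\lambda=\tfrac12+2\big(s-\tfrac12\big)\big(\lambda-\tfrac12\big),$$

$$I(s)=\{\lambda\in[0,1]\mid\ell(s,\lambda)\ge1/(2L)\}.$$

The set $I(s)$ is a closed interval containing $1/2$, and both its ends increase with $s$. Let $\Lambda_i$ be the set of all $\lambda\in I(s_i)$ such that

$$\langle(1-\lambda,\lambda),u_i\rangle\le0,\qquad\langle(1-\lambda,\lambda),z_i-y_i\rangle=0.$$

Take a solution $\xi_i,\xi_j$ of (4) for two pairs. These vectors are positive multiples of $(1-\lambda,\lambda)$ and $(1-\lambda',\lambda')$ for some $\lambda,\lambda'\in[0,1]$. The last inequality of (4) with equal indices gives $\langle\xi_i,y_i\rangle=\langle\xi_i,z_i\rangle$. The first two then give $\lambda\in\Lambda_i$, and likewise $\lambda'\in\Lambda_j$. Multiplying the two inequalities with different indices, we get

$$0\le\ell(s_i,\lambda)\ell(s_j,\lambda')-\ell(s_i,\lambda')\ell(s_j,\lambda)=(s_j-s_i)(\lambda'-\lambda).$$

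Thus each $\Lambda_i$ is a nonempty closed interval $[a_i,b_i]$, and $a_i\le b_j$ whenever $s_i<s_j$.

Define

$$\lambda(s)=\sup\big(\{\min I(s)\}\cup\{a_i\mid s_i<s\}\big),\qquad\lambda_i=\max\{a_i,\lambda(s_i)\}.$$

The function $\lambda(\cdot)$ is increasing, $\lambda(s)\in I(s)$, and $\lambda_i\in\Lambda_i$. Moreover $\lambda(s)\le\lambda_i$ for $s<s_i$, and $\lambda(s)\ge\lambda_i$ for $s>s_i$. Put

$$h(s)=\exp\Big(2L+\int_0^s\frac{2\lambda(r)-1}{\ell(r,\lambda(r))}\,dr\Big),\qquad \xi_i=\frac{h(s_i)}{\ell(s_i,\lambda_i)}\,(1-\lambda_i,\lambda_i).$$

Then $1\le h\le e^{4L}$. For almost all $s$,

$$\frac{d}{ds}\,\frac{\ell(s,\lambda_i)}{h(s)}=\frac{\lambda_i-\lambda(s)}{h(s)\,\ell(s,\lambda(s))}.$$

So the quotient on the left is largest at $s_i$. Consequently $\langle\xi_i,(1-s,s)\rangle\le h(s)$, with equality at $s=s_i$. It follows that

$$\langle\xi_i,y_i\rangle=\langle\xi_i,z_i\rangle=c_ih(s_i)\ge\max\{|z_i|,\langle\xi_j,z_i\rangle\}\quad\text{for all }i,j.$$

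Since also $\langle\xi_i,u_i\rangle\le0$, the whole system (4) is solved, with $2Le^{4L}$ in place of $L$. Lemma 1 applies. ∎

**Corollary 1.** *Let $C=\mathbb R^2_+$. There is an algorithm which decides whether a monotone admissible norm exists, given a polynomial map $f$, a semialgebraic set $K$ and a $w$-minimizer $x^*\in\ker K$, all defined over $\mathbb Q$.*

*Proof.* The statement "$M_2^+(L)$ holds for some $L$" is a first-order sentence about the ordered field of real numbers. Tarski's decision method [15] applies to it. ∎

**Remark 1.** For $a$-minimizers the word "monotone" can be dropped from Theorem 2 and Corollary 1. Indeed, $y\mapsto\xi_0(|y_1|,|y_2|)$ is a monotone norm which agrees with $\xi_0$ on $C$.

## 4. Polynomial problems with prescribed moves

We now build polynomial problems whose rays reproduce a given system of motions in $\mathbb R^{m-1}$. Put $\Delta_n=\{x\in\mathbb R^n_+\mid\sum x_i\le1\}$.

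Let $T$ and $Z$ be unit cubes. A *move* is a triple of maps

$$p,q:T\times Z\to\mathbb R^{m-1},\qquad c:T\times Z\to\mathbb R,$$

called position, velocity and gain. We require them to be rational functions with rational coefficients, whose denominators do not vanish on $T\times Z$. In the next definitions the parameter $\tau\in T$ is fixed.

- A $C^2$ function $w$ is a *potential* for the move if $\langle\nabla w(p),q\rangle\ge c$ for all $\zeta\in Z$.
- An *arc* of the move is a curve $\gamma(s)=p(\tau,\zeta(s))$ on a compact interval, with $\zeta(\cdot)$ of class $C^1$, such that $\gamma'(s)=\beta(s)q(\tau,\zeta(s))$ for a continuous $\beta\ge0$.
- A *loop* is a closed curve $\gamma:[0,l]\to\mathbb R^{m-1}$ made of finitely many arcs of the given moves. Its accumulated gain is $\Gamma(s)=\int_0^s\beta c$. The loop is *profitable* if $\Gamma(l)>0$ and $|\Gamma|\le1$ on $[0,l]$.

Let $\mathcal W_B$ be the set of $C^2$ functions on $\mathbb R^{m-1}$ which are bounded by $B$ together with their first and second derivatives.

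**Proposition 1.** *Let $J$ moves and $B>0$ be given. There exist an integer $n$, a polynomial map $(\tau,x)\mapsto f_\tau(x)\in\mathbb R^m$ with rational coefficients, a division of the rays of $\Delta_n$ starting at $0$ into $J$ classes, and norms $N_w$, $w\in\mathcal W_B$, such that the following holds for every $\tau\in T$.*

*(a) We have $f_\tau(0)=0$ and $f_\tau(x)\in\operatorname{int}C$ for $x\in\Delta_n\setminus\{0\}$.*

*(b) If $w\in\mathcal W_B$ is a potential for move $j$, and $\xi_0$ is computed with $N_w$, then $\xi_0\circ f_\tau$ increases along the rays of class $j$.*

*(c) If there is a profitable loop, then no scalarization is admissible for $f_\tau$ at $0$.*

*The norms $N_w$ are of class $C^2$ outside the origin, and they are monotone when $C=\mathbb R^m_+$.*

*Proof.* **A. The norms.** The open convex cone $\Omega=\operatorname{int}C\cap\operatorname{int}C'$ is nonempty. Otherwise separation would give $\xi\ne0$ with $\xi\in C'$ and $-\xi\in C$, whence $-|\xi|^2\ge0$.

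Let $Q\subset\mathbb R^{m-1}$ be a closed ball containing all positions of all moves. Choose a rational basis $e_0,\dots,e_{m-1}$ of $Y$ with $e_0\in\Omega$, and put

$$A_0p=\sum_{i=1}^{m-1}p_ie_i,\qquad A(p)=e_0+A_0p.$$

By shortening $e_1,\dots,e_{m-1}$ we arrange that $A(Q)\subset\Omega$. Let $y^0,\dots,y^{m-1}$ be the coordinates in this basis. Let $G\subset\Omega\cap\{y^0>0\}$ be a compact convex neighborhood of $A(Q)$.

Fix a smooth cutoff function on $Y\setminus\{0\}$ which is positively homogeneous of degree zero, equals $1$ on $G$, and has support in $\Omega\cap\{y^0>0\}$. For $w\in\mathcal W_B$ let $W_0(y)$ be the product of this cutoff with $w(y^1/y^0,\dots,y^{m-1}/y^0)$. Put $W(y)=W_0(y)+W_0(-y)$. When $C=\mathbb R^m_+$, sum instead over all changes of sign of the standard coordinates. In either case $W=W_0$ on $\Omega$. Define

$$N_w(y)=|y|\,e^{\varepsilon W(y)},\qquad N_w(0)=0.$$

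The derivatives of $W$ up to order two are bounded on the unit sphere, uniformly in $w\in\mathcal W_B$. Hence we can fix a rational $\varepsilon>0$ such that, for all these $w$, the Hessian of $N_w^2$ is positive definite outside the origin and $\nabla N_w(y)\in C'$ on $G$.

The first property, together with the symmetry of $W$, makes $N_w$ a norm of the stated kind. The second gives $\xi_0=N_w$ on the cone generated by $G$, because $\nabla N_w(y)$ has dual norm $1$.

Put $H=\log N_w$. Then $\langle\nabla H(y),y\rangle=1$, and $\nabla H$ is bounded and Lipschitz on $G$, uniformly in $w$. All constants below are independent of $w$ and $\tau$.

**B. The polynomial.** For the move $(p_j,q_j,c_j)$ put

$$y_j=A(p_j),\qquad v_j=A_0q_j-\Big(\frac{\langle y_j,A_0q_j\rangle}{|y_j|^2}+\varepsilon c_j\Big)y_j.$$

Since $H(A(p))=\log|A(p)|+\varepsilon w(p)$ near $Q$, we have

$$\langle\nabla H(y_j),v_j\rangle=\varepsilon\big(\langle\nabla w(p_j),q_j\rangle-c_j\big). \tag{6}$$

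For $\alpha$ in the simplex $\Sigma=\{\alpha\in\mathbb R^J_+\mid\sum\alpha_i=1\}$ define

$$y=\sum_i\alpha_iy_i,\qquad v=\kappa\Big(\sum_i\alpha_iv_i+M(1-|\alpha|^2)\,y\Big).$$

Say that $\alpha$ has class $j$ if $j$ is the first index at which $\alpha_j$ is largest. In that case $1-|\alpha|^2\ge1-\alpha_j$. Moreover $y$ and $\sum\alpha_iv_i$ differ from $y_j$ and $v_j$ by $O(1-\alpha_j)$. By (6), we can fix an integer $M$ so large that, for any $\kappa>0$,

$$\langle\nabla H(y),v\rangle\ge0\quad\text{if $\alpha$ has class $j$ and $w$ is a potential for move $j$.} \tag{7}$$

Then fix a rational $\kappa>0$ so small that the segment $[y-v,y]$ always lies in $G$.

Let $R(\tau,\zeta)$ be a common denominator of all $y_j$ and $v_j$, with rational coefficients and positive on $T\times Z$. Choose an interval $[\sigma_0,\sigma_1]$ with positive rational ends which contains all values of

$$\frac{e^{\lambda}}{R(\tau,\zeta)\,|A(p)|},\qquad|\lambda|\le2\varepsilon,\quad p\in Q,\quad(\tau,\zeta)\in T\times Z.$$

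For $\omega=(\sigma,\alpha,\zeta)$ in the polytope $P=[\sigma_0,\sigma_1]\times\Sigma\times Z$ and $t\in[0,1]$ put

$$F(t,\omega)=\sigma R\,\rho(t)\big(y-(1-t)v\big),\qquad\rho(t)=t^D\big(1+D(1-t)\big).$$

Here $\rho(1)=1$ and $\rho'(t)=D(D+1)t^{D-1}(1-t)$. Thus $\rho'(1)=0$, and $\rho'/\rho\ge D(1-t)$ on $(0,1]$. Under the hypotheses of (7) we get, with a constant $L_0$ independent of $D$,

$$\frac{\partial}{\partial t}H(F(t,\omega))=\frac{\rho'(t)}{\rho(t)}+\langle\nabla H(y-(1-t)v),v\rangle\ge(D-L_0)(1-t). \tag{8}$$

The map $F$ is polynomial, and its degree in $\omega$ does not depend on $D$. Fix an integer $D$ greater than this degree and greater than $L_0$.

Let $\omega_1,\dots,\omega_n$ be the vertices of $P$. For $x\in\Delta_n\setminus\{0\}$ define

$$f_\tau(x)=F(t,\omega),\qquad t=\sum_ix_i,\qquad\omega=\frac1t\sum_ix_i\omega_i.$$

The factor $t^D$ clears all denominators. So $f_\tau(x)$ is a polynomial in $(\tau,x)$ with rational coefficients, and it vanishes at $x=0$. Its restrictions to the rays of $\Delta_n$ are exactly the curves $F(\cdot,\omega)$, $\omega\in P$. Give each ray the class of its $\alpha$. Now (a) follows from $G\subset\operatorname{int}C$, and (b) follows from (8).

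**C. Profitable loops.** Let $\gamma:[0,l]\to Q$ be a profitable loop. Put

$$\eta=\frac{\varepsilon\Gamma(l)}{l}>0,\qquad\mu(s)=\frac{e^{\eta s-\varepsilon\Gamma(s)}}{|A(\gamma(s))|},\qquad g(s)=\mu(s)A(\gamma(s)).$$

Then $g$ is a closed curve in $\operatorname{int}C$. On an arc of move $j$ it satisfies

$$g'=\mu\beta v_j+\eta g.$$

On this arc let $\omega(s)\in P$ have $\sigma=\mu(s)/R$, $\alpha_j=1$ and $\zeta=\zeta(s)$. This value of $\sigma$ is allowed because $|\eta s-\varepsilon\Gamma(s)|\le2\varepsilon$. We have $F(1,\omega(s))=g(s)$ and $\partial_tF(1,\omega(s))=\kappa\mu v_j$. Therefore

$$F\big(1-h\beta(s)/\kappa,\ \omega(s)\big)-g(s-h)=h\eta\,g(s)+o(h),$$

uniformly for $s$ and $s-h$ in the parameter interval of the arc.

The range of $g$ is a compact subset of $\operatorname{int}C$. So this difference lies in $\operatorname{int}C$ for all small $h>0$, uniformly in $s$. An admissible scalarization $\psi$ would then satisfy

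$$\psi(g(s-h))<\psi\big(F(1-h\beta(s)/\kappa,\omega(s))\big)\le\psi\big(F(1,\omega(s))\big)=\psi(g(s)).$$

Finitely many such steps give $\psi(g(0))<\psi(g(l))$. This contradicts $g(0)=g(l)$ and proves (c). ∎

As a first application we show that Theorem 2 does not extend to three criteria.

**Theorem 3.** *Let $m\ge3$. There is a family $f_{a,b}:\Delta_n\to\mathbb R^m$, $(a,b)\in[0,1]^2$, polynomial in $(a,b,x)$ and with $a$-minimizer $0$, which has the following property. If $a\ge\log(1+b)$, an admissible norm exists, and it can be taken monotone when $C=\mathbb R^m_+$. If $a<\log(1+b)$, no scalarization is admissible.*

*Proof.* In $\mathbb R^2\subset\mathbb R^{m-1}$ take four moves which run counterclockwise, with unit speed, along the sides of $[0,1]^2$. Let the gain be $b/(1+bp_1)$ on the lower side, $-a$ on the right side, and $0$ on the other two.

If $a<\log(1+b)$, the boundary of the square is a profitable loop. Otherwise $w=(1-p_2)\log(1+bp_1)$ is a potential for all four moves. After multiplication by a fixed cutoff equal to $1$ near the square, it belongs to $\mathcal W_B$ with $B$ independent of $b$. Apply Proposition 1. ∎

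The set $\{(a,b)\in[0,1]^2\mid a\ge\log(1+b)\}$ is not semialgebraic. On the other hand, any first-order condition over the ordered field of reals selects a semialgebraic set of parameters [15]. Hence no such condition solves the norm problem for $m\ge3$. In particular, no fixed $k$ suffices in Theorem 1.

## 5. The case of four or more criteria

A finite list of positive fractions defines a game on the positive integers. The current integer is multiplied by the first fraction for which the product is an integer, and the game stops if there is no such fraction. By Conway's universality theorem [3], there is a list for which the set $\mathcal H$ of starting values leading to a stop is recursively enumerable but not recursive. Fix such a list.

Let $d$ be a common denominator of the fractions. The next step of the game depends only on the residue $i$ of the current integer modulo $d$. Call $i$ *halting* if the game stops there, and *running* otherwise.

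For running $i$ let $a_i$ be the fraction used, multiplied by a fixed integer $E\equiv1\pmod d$. We take $E$ so large that all $a_i\ge1$. If $(\nu_k)$ is an orbit of the game, then $(E^k\nu_k)$ has the same residues and is an orbit of the map

$$\nu\mapsto a_i\nu\qquad(\nu\equiv i\bmod d,\ i\text{ running}). \tag{9}$$

Thus $\nu\in\mathcal H$ exactly when the orbit of $\nu$ under (9) reaches a halting residue.

**Theorem 4.** *Let $m\ge4$ and let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. There exist $n$ and a polynomial map $(\tau,x)\mapsto f_\tau(x)$ from $\mathbb R\times\mathbb R^n$ to $\mathbb R^m$, with rational coefficients, such that the following holds for $K=\Delta_n$, $x^*=0$ and every positive integer $\nu$.*

*(i) The point $x^*$ is an $a$-minimizer of $f_{1/\nu}$ and is its only $w$-minimizer. Moreover $f_{1/\nu}\in IAR^-(K,x^*)$.*

*(ii) If $\nu\notin\mathcal H$, there is an admissible norm for $f_{1/\nu}$. It is of class $C^2$ outside the origin, and monotone when $C=\mathbb R^m_+$.*

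*(iii) If $\nu\in\mathcal H$, no scalarization is admissible for $f_{1/\nu}$.*

*Proof.* We construct moves in $\mathbb R^3\subset\mathbb R^{m-1}$, with $T=[0,1]$. The potentials will not depend on the remaining coordinates.

**A. The moves.** We use coordinates $(r,\theta,\varphi)\in(-1,2)\times(\mathbb R/2\pi\mathbb Z)^2$ on an open subset of $\mathbb R^3$, through the diffeomorphism

$$p=\big((5+(2+r)\cos\theta)\cos\varphi,\ (5+(2+r)\cos\theta)\sin\varphi,\ (2+r)\sin\theta\big).$$

The integer $\nu$ is stored as $r=1/\nu$. The angle $\theta$ reads its residue, and one turn of $\varphi$ performs one step of (9).

Let $\Phi_k=[(k-1)\pi/2,\,k\pi/2]$ for $k=1,\dots,4$. On each $\Phi_k$ separately put

$$S(\varphi)=3u^2-2u^3,\qquad u=\sin^2\big(\varphi-(k-1)\pi/2\big).$$

Define also

$$\Theta(\varphi)=\frac8d\int_{\pi/2}^{\varphi}\sin^22s\,ds\quad\text{on }\Phi_2,\qquad A_i=\frac{1-S}{a_i}+S\quad\text{on }\Phi_4\ \ (i\text{ running}).$$

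On their intervals, $S$ increases from $0$ to $1$, $\Theta$ from $0$ to $2\pi/d$, and $A_i$ from $1/a_i$ to $1$. The first and second derivatives of all three vanish at the ends.

Let $a=\max a_i$ and $\delta=\pi/(8ad)$. For each residue $i$ choose a closed circular arc $J_i$ with

$$2\pi i/d\in J_i\subset[2\pi i/d-\delta,\ 2\pi i/d+\delta],$$

whose ends have rational sine and cosine. These arcs are disjoint.

The moves are listed below. Each line containing $J_i$ gives one move for every residue of the stated kind. Unless otherwise specified, $r$ ranges over $[0,1]$.

| No. | Positions | Velocity $(\dot r,\dot\theta,\dot\varphi)$ | Gain |
|---|---|---|---|
| 1 | $\varphi=0$, any $\theta$ | $(0,1,0)$ | $0$ |
| 2 | $\varphi\in\Phi_1$, $\theta=0$ | $(0,0,1)$ | $0$ |
| 3 | $\varphi\in\Phi_2$, any $\theta$ | $(0,\Theta',r)$ | $0$ |
| 4 | $\varphi\in\Phi_3$, $\theta\in J_i$, $i$ running | $(0,0,1)$ | $0$ |
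| 5 | $\varphi\in\Phi_4$, $\theta\in J_i$, $i$ running | $(-rA_i',0,A_i)$ | $0$ |
| 6 | $\varphi\in\Phi_3$, $\theta\in J_i$, $i$ halting | $(0,0,1)$ | $r^5S'$ |
| 7 | $\varphi=3\pi/2$, $\theta\in J_i$, $i$ halting | $(1,0,0)$ | $0$ |
| 8 | $\varphi\in\Phi_4$, $\theta\in J_i$, $i$ halting, $r=\tau$ | $(0,0,1)$ | $0$ |

In Cartesian coordinates all positions, velocities and gains are polynomials over $\mathbb Q$ in $r$ and in the sines and cosines of the two angles. Cut the full circle in lines 1 and 3 into quarters. Each angle then ranges over a set parametrized by $\theta_0+2\arctan(\lambda\zeta)$, $\zeta\in[0,1]$, where $\lambda$, $\cos\theta_0$ and $\sin\theta_0$ are rational. Its sine and cosine are rational functions of $\zeta$. So the table defines finitely many moves in the sense of Section 4.

**B. A terminating orbit gives a profitable loop.** Let $\nu\in\mathcal H$ and $\tau=1/\nu$. Suppose we are at $(1/k,0,0)$, where $k$ is a positive integer with residue $i$. Move 3 preserves $r$ and $\theta-\Theta(\varphi)/r$. Hence moves 2 and 3 lead to

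$$(1/k,\ 2\pi k/d,\ \pi)=(1/k,\ 2\pi i/d,\ \pi).$$

If $i$ is running, we continue with moves 4, 5 and 1. Move 5 preserves $rA_i(\varphi)$, so we arrive at $(1/(a_ik),0,0)$.

Starting from $(1/\nu,0,0)$, we follow in this way the orbit of $\nu$ until its value $k\ge\nu$ has a halting residue. Move 6 then gains $k^{-5}$, and move 7 raises $r$ from $1/k$ to $1/\nu$. Moves 8 and 1 return to the starting point. The accumulated gain stays in $[0,1]$ and ends at $k^{-5}>0$. The loop is profitable.

**C. A nonterminating orbit gives a potential.** Let $O$ be any set of positive integers which contains no number with halting residue and is mapped into itself by (9). We construct a potential for moves 1–7, with a $C^2$ bound independent of $O$.

Fix the following smooth functions with values in $[0,1]$:

- a function $\chi_0$ on $\mathbb R$, equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $(-1/4,1/4)$;
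- a function $b$ on the circle, with $b(0)=1$, vanishing outside $(-\delta,\delta)$;
- a partition of unity $(b_i)$ on the circle, with $b_i=1$ on $J_i$.

Put $\chi(x)=\sum_{k\in O}\chi_0(x-k)$. The derivatives of $\chi$ are bounded independently of $O$. For $r>0$ and $0\le\vartheta\le2\pi/d$ define

$$U(r)=r^5\big(1-\chi(1/r)\big),\qquad\Psi(r,\theta,\vartheta)=r^5\big(1-\chi(1/r)\,b(\theta-\vartheta/r)\big).$$

Let both functions vanish for $r\le0$. Each differentiation costs at most a factor $O(r^{-2})$. So all derivatives of order at most two are $O(r)$ on $0<r<2$, uniformly in $O$. Hence $U$ and $\Psi$ are of class $C^2$, with bounds independent of $O$ for $r<2$.

For $\varphi\in\Phi_4$ put

$$U_i(r,\varphi)=\begin{cases}U(rA_i(\varphi)),&i\text{ running},\\ S(\varphi)\,U(r),&i\text{ halting}.\end{cases}$$

Define

$$V=\begin{cases}(1-S)\,U(r)+S\,\Psi(r,\theta,0),&\varphi\in\Phi_1,\\[2pt] \Psi(r,\theta,\Theta(\varphi)),&\varphi\in\Phi_2,\\[2pt] (1-S)\,\Psi(r,\theta,2\pi/d)+S\sum_ib_i(\theta)\,U_i(r,3\pi/2),&\varphi\in\Phi_3,\\[2pt] \sum_ib_i(\theta)\,U_i(r,\varphi),&\varphi\in\Phi_4.\end{cases}$$

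The formulas agree at the four junctions. In particular, both give $U(r)$ at $\varphi=0=2\pi$. At each junction the first and second derivatives in $\varphi$ vanish identically from both sides. Thus $V$ is of class $C^2$.

Multiply $-V$ by a fixed cutoff in $r$, equal to $1$ near $[0,1]$ and supported in $(-1,2)$, and extend by zero. This gives $w_O\in\mathcal W_B$, with $B$ independent of $O$.

We must check that the derivative of $V$ along each velocity is at most minus the gain. At $r=0$ the gradient of $V$ and all gains vanish. So let $0<r\le1$. Along five of the moves $V$ is constant:

- on the positions of moves 1 and 2 we have $V=U(r)$;
- move 3 preserves $r$ and $\theta-\Theta(\varphi)/r$;
- move 5 preserves $rA_i(\varphi)$, and there $V=U(rA_i(\varphi))$;
- on the positions of move 7 we have $V=0$.

For moves 4 and 6 let $\theta\in J_i$ and $x=1/r$. We claim that

$$\chi(x)\,b(\theta-2\pi x/d)\ne0\quad\Longrightarrow\quad i\text{ is running and }U(r/a_i)=0. \tag{10}$$

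Indeed, if the second factor is nonzero, there is an integer $k\equiv i\pmod d$ with

$$|x-k|\le d\delta/\pi=1/(8a).$$

If also $\chi(x)\ne0$, then $k\in O$. Hence $i$ is running and $a_ik\in O$. Since $|a_ix-a_ik|\le1/8$, we get $\chi(a_ix)=1$. This proves (10).

On the positions of move 4,

$$\partial_\varphi V=S'\,\big(U(r/a_i)-\Psi(r,\theta,2\pi/d)\big).$$

If the product in (10) is nonzero, then $U(r/a_i)=0\le\Psi$. If it is zero, then $\Psi=r^5\ge U(r/a_i)$, because $a_i\ge1$. In both cases $\partial_\varphi V\le0$.

On the positions of move 6 the product in (10) must vanish, and $U_i(r,3\pi/2)=0$. Thus $\partial_\varphi V=-r^5S'$, as required.

So $w_O$ is a potential for moves 1–7. If $\nu\notin\mathcal H$, take for $O$ the orbit of $\nu$ under (9). Then $U(1/\nu)=0$, and $V$ vanishes on the positions of move 8 for $\tau=1/\nu$. In this case $w_O$ is a potential for all the moves.

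**D. Conclusion.** Apply Proposition 1 to the moves of Step A and the constant $B$ of Step C. Statement (ii) follows from Step C and Proposition 1(b). Statement (iii) follows from Step B and Proposition 1(c). The assertions on minimizers in (i) follow from Proposition 1(a).

Finally, for every $\tau$ the function $w_\emptyset$ is a potential for moves 1–7, and $w=0$ is a potential for move 8. So along each ray the oriented distance of one of these two norms is increasing. Since an oriented distance is a scalarization, $f_\tau\in IAR^-(K,x^*)$. ∎

**Corollary 2.** *Let $m$ and $C$ be as in Theorem 4. Let $\mathcal S$ be any class of scalarizations which contains the oriented distances of all norms of class $C^2$ outside the origin. Consider the polynomial maps $f:\Delta_n\to\mathbb R^m$ with rational coefficients for which some $\psi\in\mathcal S$ is admissible at $0$. For suitable fixed $n$ and a fixed bound on the degree, the set of these maps is not recursively enumerable. In particular, the norm problem is undecidable.*

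*Proof.* The coefficients of $f_{1/\nu}$ are computable from $\nu$, and $f_{1/\nu}$ belongs to this set exactly when $\nu\notin\mathcal H$. The complement of $\mathcal H$ is not recursively enumerable. ∎

When $C=\mathbb R^m_+$, the same proof applies to the class of oriented distances of monotone norms. Thus the question decided in Corollary 1 for two criteria is undecidable for four.

## 6. Final remarks

In Theorem 4 the optimization problem itself presents no difficulty. Its solution is known, unique and ideal. By the $IAR^-$ property it also solves Giannessi's weak Minty inequality $f'(x)(x^*-x)\notin\operatorname{int}C$. What cannot be decided is whether one scalarization serves all rays at once.

Corollary 2 also limits the search for sufficient conditions. Consider any sound method which certifies the existence of an admissible norm by a finite, mechanically checkable argument. Examples are a list of first-order generalized convexity assumptions or a hierarchy of semidefinite tests. Such a method recognizes a recursively enumerable set of problems. It therefore misses infinitely many of the problems $f_{1/\nu}$ which do have an admissible norm.

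Theorem 1 holds for any number of criteria, but two decidability questions remain open here. One concerns two criteria, arbitrary norms, and $w$-minimizers which are not $a$-minimizers. The other concerns three criteria. In that case Theorem 3 excludes a semialgebraic answer, while Proposition 1 provides only planar moves and the construction of Section 5 needs three dimensions.
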